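\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\rp}{\mathrm{rp}}
\newcommand{\keep}{\mathrm{keep}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\ask}{\mathrm{ask}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{\LARGE \bf On the Complexity of Supervisor Fortification Against Covert Command-Eavesdropping Sensor-Actuator Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fortified supervisor reproduces the closed-loop behavior of a given supervisor and lets no covert attacker damage the plant. Tai, Lin and Su decided its existence in triply exponential time, for actuator attackers that read the control commands and observe every event they can attack. We keep their notion of covertness and remove the observation assumption. We also allow sensor attacks that insert, delete or replace readings one at a time and may stop at any moment. Against command-reading attackers the problem is PSPACE-complete. For a fixed attack constraint it is solvable in time $O(2^n nm)$, where the plant has $n$ states and the supervisor has $m$. For actuator attacks we classify every fixed alphabet. The problem is PSPACE-complete if there are an observable event, an unobservable attackable event and an unobservable controllable event that cannot be attacked; otherwise it is solvable in polynomial time. The base $2$ is optimal under the Strong Exponential Time Hypothesis, and the smallest fortified supervisor can have $\Omega(2^n/\sqrt n)$ states with $m=O(n^2)$. If the commands are hidden from the attacker, the problem is undecidable, even for actuator attacks.
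\end{abstract}

\section{Introduction}

The supervisor of a cyber-physical system exchanges readings and commands with its plant over a network. An intruder on that network may alter both, and a covert intruder does so without ever raising an alarm. Once a deployed supervisor is found to be vulnerable, one would like to replace it by a supervisor that withstands all covert intruders and leaves normal operation unchanged. This task is called supervisor fortification.

Zhu, Lin and Su \cite{ZLS} introduced the task under the name of obfuscation. Their method and the bounded synthesis of \cite{LZSb} are incomplete. Su \cite{Su} proved decidability for a related problem with sensor attacks and without the requirement of unchanged behavior. The closest work is that of Tai, Lin and Su \cite{TLS}; see also \cite{TLSo}. Their Theorem VI.4 states that the existence of a fortified supervisor against covert actuator attackers is decidable. It assumes that the attacker reads the commands and observes all attackable events, and the procedure is triply exponential. They leave three questions open: whether the observation assumption can be relaxed, whether sensor attacks can be included, and whether the complexity can be lowered. We know of no later work that answers them.

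Another line of work, including \cite{CWKL,MLM,LWCY}, defends against a specified attack model. There the attacker is not required to stay covert. In fortification, by contrast, the set of covert attackers depends on the supervisor being designed. The precise meaning of covertness also matters. We use that of \cite{TLS}: an alarm is raised when a received event lies outside the current command, and a covert attacker never raises one. The definitions in \cite{LZSb,LZS} tolerate detection once damage has occurred, and \cite{LZS,TLZS} use an observer of the plant as the monitor. Our results are not claimed for those variants.

The problem quantifies existentially over infinitely many supervisors and universally over infinitely many attackers. We eliminate both quantifiers. A single attacker, which remembers only the last command, is covert against every supervisor and permits every run that raises no alarm. Against this attacker, enabling fewer events never hurts the supervisor. It therefore suffices to test the least supervisor with the required behavior. This argument is short, and most of the paper is spent on showing that the test cannot be improved.

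Several ingredients are known. The least supervisor is the classical one from the theory of observability \cite{LW,RW}. Masopust \cite{Mas} determined the state complexity of the associated infimal language, and used cycles of prime lengths for a unary size bound. His bounds concern automata for one specified language, whereas our size bound holds for every fortified supervisor. A least permissive supervisor is also used in \cite{TLZS}, to synthesize attacks from finitely many observations. Our PSPACE-hardness proof borrows the combination of Chinese remaindering with bottleneck computation \cite{CF} from G\"oller and Lohrey \cite{GL}, and it uses space-efficient residue arithmetic in the style of \cite{DMS}. We prove the versions that we need.

Our contributions are as follows. In the first four, the attacker reads the commands.
\begin{enumerate}
\item Fortification is decidable against sensor-actuator attackers that can stop tampering at any moment, whatever else they observe. It is in PSPACE, and a fortified supervisor is constructed in singly exponential time (Theorems V.1 and V.2). This answers the three questions of \cite{TLS}.
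\item Existence is decidable in polynomial time if every controllable event that cannot be attacked is observable and always reported correctly (Theorem V.3).
\item For actuator attacks, every fixed alphabet gives either a polynomial-time or a PSPACE-complete problem, and we say which (Theorem VI.1). Hardness needs only three events, just one of them observable, and a one-state supervisor. For comparison, strong periodic D-detectability drops from PSPACE-complete to NP-complete when only one event is observable \cite{BM}.
\item The factor $2^n$ is optimal up to polynomial factors for the size of the solution. Its base is optimal for the decision time under the Strong Exponential Time Hypothesis (Theorem VI.2).
\end{enumerate}
Finally, the remaining hypothesis cannot be dropped: with hidden commands, fortification is undecidable (Theorem VI.3).

Section II fixes notation and Section III states the problem. Section IV outlines the method. Section V gives the algorithms, Section VI gives the lower bounds, and Section VII concludes. Longer proofs are in the appendices.

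\section{Preliminaries}

We write $[i:j]=\{i,\dots,j\}$, and $\overline L$ for the prefix closure of a language $L$. Automata are finite and deterministic, with partial transition functions, unless stated otherwise. For an automaton $G$, $En_G(q)$ is the set of events defined at $q$, and $L(G)$ and $L_m(G)$ are its closed and marked behaviors. Parallel composition is written $\|$.

The alphabet is partitioned as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$, by controllability and by observability. The natural projection onto $\Sigma'$ is $P_{\Sigma'}$, and $P=P_{\Sigma_o}$. The set of commands is $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$.

A \emph{control map} is any function $V:\Sigma_o^*\to\Gamma$. We write $V\le V'$ if $V(w)\subseteq V'(w)$ for all $w$. The language $L(V/G)$ consists of the strings $\sigma_1\cdots\sigma_l\in L(G)$ with $\sigma_i\in V(P(\sigma_1\cdots\sigma_{i-1}))$ for all $i$.

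We use the PSPACE-completeness of quantified Boolean formulas with a matrix in conjunctive normal form (CNF) \cite{SM}, and the equality NPSPACE $=$ PSPACE \cite{Sav}. The Strong Exponential Time Hypothesis (SETH) \cite{IP} implies that for no $\epsilon>0$ can satisfiability of CNF formulas $\varphi$ with $N$ variables be decided in time $2^{(1-\epsilon)N}|\varphi|^{O(1)}$. Running times refer to a random-access machine.

\section{Component Models and Problem Formulation}

\subsection{Component models}

\subsubsection{Plant}
The plant is $G=(Q,\Sigma,\xi,q^{init},Q_d)$. Its marker states $Q_d$ are the damage states. We put $n=|Q|$.

\subsubsection{Supervisor}
A supervisor is an automaton $S=(Q_s,\Sigma,\xi_s,q_s^{init})$ in which uncontrollable events are defined everywhere and unobservable events label only self-loops. Its control map is $V_S(w)=En_S(\xi_s(q_s^{init},w))$, with $V_S(w)=\Sigma_{uc}$ if that state is undefined. Thus $L(V_S/G)=L(G\|S)$. Notions defined for control maps apply to supervisors through $V_S$. For the given supervisor $S$ we put $m=|Q_s|$ and $K=L(G\|S)$.

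\subsubsection{Attack constraint}
The attacker may enable or disable the \emph{attackable} events $\Sigma_{c,a}\subseteq\Sigma_c$. The events in $\Sigma_p=\Sigma_c-\Sigma_{c,a}$ are called \emph{protected}.

A \emph{move} is a pair $(\sigma,\tau)\neq(\varepsilon,\varepsilon)$ with $\sigma\in\Sigma\cup\{\varepsilon\}$ and $\tau\in\Sigma_o\cup\{\varepsilon\}$. It means that the plant executes $\sigma$ and the supervisor receives the report $\tau$. The moves $(\sigma,P(\sigma))$ are \emph{honest}. The others are insertions, deletions and replacements. For a string $\pi$ of moves, $\ex(\pi)$ and $\rp(\pi)$ are the concatenations of the first and of the second components.

The available sensor attacks are given by a set $M$ of moves that contains all honest ones, and an automaton $AC=(Q_{ac},M,\xi_{ac},q_{ac}^{init})$ in which every honest move is defined at every state. For instance, $AC$ may bound the number of consecutive insertions or the total number of alterations. The condition on honest moves says that tampering may stop at any moment. The attacker observes the commands and an arbitrary set $M_{o,a}\subseteq M$ of moves.

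The \emph{attack constraint} consists of the partitioned alphabet, $\Sigma_{c,a}$, $AC$ and $M_{o,a}$. It is \emph{actuator-only} if all moves in $M$ are honest and $AC$ has one state. We then identify $M$ with $\Sigma$ and write $\Sigma_{o,a}$ for $M_{o,a}$.

\subsubsection{Runs}
The plant keeps a command until the next one arrives. The supervisor issues a new command after each report that belongs to its current command. Any other nonempty report raises an alarm and halts the system.

Formally, let $\pi=\mu_1\cdots\mu_l$ with $\mu_i=(\sigma_i,\tau_i)$, and put $\gamma_i=V(\tau_1\cdots\tau_{i-1})$. We call $\pi$ a \emph{run} under $V$ if $\pi\in L(AC)$, $\ex(\pi)\in L(G)$, and
\begin{align}
\sigma_i&\in\gamma_i\cup\Sigma_{c,a}\cup\{\varepsilon\}&&\text{for all }i\le l,\tag{R1}\\
\tau_i&\in\gamma_i\cup\{\varepsilon\}&&\text{for all }i<l.\tag{R2}
\end{align}
The run is \emph{quiet} if (R2) holds for all $i\le l$. It is \emph{damaging} if $\ex(\pi)\in L_m(G)$. Its \emph{trace} is obtained by writing $V(\varepsilon)$ in front of $\pi$ and inserting $V(\tau_1\cdots\tau_i)$ after each $\mu_i$ with $\tau_i\in\gamma_i$.

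\subsubsection{Attacker}
An attacker is an automaton $\mathcal A$ over $M\cup\Gamma$ with two properties.
\begin{itemize}
\item At every state, all commands are defined, and for each $\sigma\in\Sigma-\Sigma_{c,a}$ some move executing $\sigma$ is defined.
\item Moves outside $M_{o,a}$ label only self-loops.
\end{itemize}
It \emph{permits} a run if the trace lies in $L(\mathcal A)$. As in \cite{TLS}, an attacker may leave several choices open at once.

\subsection{Problem formulation}

\textbf{Definition III.1 (Resilience):} An attacker is \emph{covert} against $V$ if every run under $V$ that it permits is quiet. The map $V$ is \emph{resilient} if no covert attacker permits a damaging run under $V$.

\textbf{Definition III.2 (Fortification):} A control map $V$ is \emph{control equivalent} to $S$ if $L(V/G)=K$. It is \emph{fortified} if it is also resilient.

\textbf{Problem 1:} Given $G$, $S$ and an attack constraint, decide whether a fortified supervisor exists.

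\textbf{Remark III.1:} For actuator-only constraints these are the definitions of \cite{TLS}. Their attacked closed loop is $G\|CE^A\|BT(S)^A\|\mathcal A$. The command execution automaton $CE^A$ imposes (R1), and the bipartite supervisor $BT(S)^A$ enters its deadlocked detection state exactly on a report outside the current command. So that composition generates the prefixes of the traces of permitted runs. The problem in \cite{TLS} is the actuator-only case of Problem 1 with $\Sigma_{c,a}\subseteq\Sigma_{o,a}$ and $S$ non-resilient. The lower bounds in Theorems VI.1 and VI.2 hold under these restrictions.

\textbf{Example III.1} Let $\Sigma=\{a,d,e\}$, $\Sigma_o=\{a\}$, $\Sigma_c=\{d,e\}$, $\Sigma_{c,a}=\{e\}$ and $\Sigma_{o,a}=\varnothing$, with no sensor attacks. Let $L(G)=\overline{\{ad,ed\}}$ and $L_m(G)=\{ed\}$. The one-state supervisor that disables only $e$ gives $K=\overline{\{ad\}}$. It is not resilient: the attacker that permits everything is covert, and it permits $ed$.

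\section{Main Idea of the Solution Methodology}

The solution has three steps. Step 1 (Section V-A) replaces all covert attackers by one, so that resilience becomes the absence of a quiet damaging run. Step 2 (Section V-B) replaces all control equivalent supervisors by the least one, $S^\downarrow$. Step 3 (Section V-C) searches for a quiet damaging run under $S^\downarrow$, generating the states of $S^\downarrow$ as they are needed.

The lower bounds come from the following observation. An unobservable attackable event can move the plant into a region that the supervisor does not expect. There, a protected event $d$ can occur only when the supervisor must enable $d$ for the sake of some expected state. If $d$ is unobservable, its occurrence tests the supervisor's state estimate without changing it. The estimate thus acts as a memory that the attacked plant can read repeatedly.

\section{Synthesis of Fortified Supervisors}

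\subsection{A universal covert attacker}

Define $\mathcal A^*$ with state set $\Gamma$ and initial state $\Sigma_{uc}$. A command $\gamma$ leads from every state to the state $\gamma$. At state $\gamma$, a move $(\sigma,\tau)\in M$ is a self-loop if $\tau\in\gamma\cup\{\varepsilon\}$, or if it is honest and $\sigma\notin\Sigma_{c,a}$. Other moves are undefined. This is an attacker for every choice of $M_{o,a}$.

\textbf{Proposition V.1:} Under any control map $V$, the attacker $\mathcal A^*$ permits exactly the quiet runs. Hence $V$ is resilient iff no quiet run under $V$ is damaging.

\emph{Proof:} Along a trace, $\mathcal A^*$ is at state $\gamma_i$ when it reads $\mu_i$. So it permits every quiet run. Conversely, let $\mu_i$ be a move of a permitted run. Either $\tau_i\in\gamma_i\cup\{\varepsilon\}$ directly, or $\mu_i$ is honest and $\sigma_i\notin\Sigma_{c,a}$. In the latter case (R1) gives $\sigma_i\in\gamma_i$, and $\tau_i\in\{\sigma_i,\varepsilon\}$. So the run is quiet.

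Thus $\mathcal A^*$ is covert, and a quiet damaging run refutes resilience. In the other direction, any damaging run permitted by a covert attacker is quiet. \done

The assumption $\Sigma_{c,a}\subseteq\Sigma_{o,a}$ serves in \cite{TLS} to guarantee a supremal covert attacker. Proposition V.1 provides one without it. It also shows that resilience does not depend on $M_{o,a}$.

\textbf{Lemma V.1:} If $V\le V'$, then every quiet run under $V$ is a quiet run under $V'$.

\emph{Proof:} The strings $\tau_1\cdots\tau_{i-1}$ are determined by the moves alone. Conditions (R1) and (R2) remain true when each $\gamma_i$ is enlarged. \done

\subsection{The least control equivalent supervisor}

Following \cite{LW,RW}, put
\[
V^\downarrow(w)=\Sigma_{uc}\cup\{\sigma\mid(\exists s)\ s\sigma\in K,\ P(s)=w\}.
\]

We realize this map by an automaton $S^\downarrow$. For $X\subseteq Q$ and $z\in Q_s$, let $UR_z(X)$ be the set of plant states reachable from $X$ by strings over $En_S(z)\cap\Sigma_{uo}$. Let $\xi(X,\sigma)$ be the set of $\sigma$-successors of states in $X$. The states of $S^\downarrow$ are the pairs $(X,z)$ with $X\ne\varnothing$, together with a state $\bot$. The initial state is $y^{init}=(UR_{q_s^{init}}(\{q^{init}\}),q_s^{init})$. The events defined at $(X,z)$ are
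\[
\Sigma_{uc}\cup\{\sigma\in En_S(z)\mid\xi(X,\sigma)\ne\varnothing\}.
\]
Among these, the unobservable events are self-loops. An observable $\sigma$ leads to $(UR_{z'}(\xi(X,\sigma)),z')$, where $z'=\xi_s(z,\sigma)$, if $\xi(X,\sigma)\neq\varnothing$, and to $\bot$ otherwise. At $\bot$ exactly the uncontrollable events are defined, as self-loops.

\textbf{Lemma V.2:} The map $V^\downarrow$ is control equivalent to $S$, and $V^\downarrow\le V$ for every control equivalent $V$. The supervisor $S^\downarrow$ has at most $m2^n$ states and its control map is $V^\downarrow$.

\emph{Proof:} See Appendix A. \done

\textbf{Theorem V.1:} For every attack constraint, the following are equivalent:
\begin{enumerate}
\item some control map is fortified;
\item some supervisor is fortified;
\item $S^\downarrow$ is fortified;
\item no quiet run under $V^\downarrow$ is damaging.
\end{enumerate}

\emph{Proof:} Proposition V.1 and Lemma V.2 give 4) $\Rightarrow$ 3), and 3) $\Rightarrow$ 2) $\Rightarrow$ 1) is immediate. Suppose that $V$ is fortified. Then $V^\downarrow\le V$. By Lemma V.1, a quiet damaging run under $V^\downarrow$ would be one under $V$, contradicting Proposition V.1. So 1) $\Rightarrow$ 4). \done

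The construction of $S^\downarrow$ uses neither $Q_d$ nor the attacker's capabilities. The same supervisor therefore works for every threat against which fortification is possible.

\textbf{Example V.1} In Example III.1, $V^\downarrow(a)=\{a,d\}$ and $V^\downarrow(w)=\{a\}$ for $w\ne a$. The string $ed$ is no longer a run, so $S^\downarrow$ is fortified. Now allow the insertion $(\varepsilon,a)$. Then $(e,\varepsilon)(\varepsilon,a)(d,\varepsilon)$ is a quiet damaging run under $V^\downarrow$, and no fortified supervisor exists.

\subsection{Decision procedure}

\noindent\textbf{Procedure 1:}
\begin{enumerate}
\item Input: $G$, $S$ and an attack constraint.
\item Consider the graph whose vertices are triples $(q,\kappa,y)$ of states of $G$, $AC$ and $S^\downarrow$. Put $\gamma=En_{S^\downarrow}(y)$. A move $(\sigma,\tau)\in M$ labels an edge out of $(q,\kappa,y)$ if $\sigma\in\gamma\cup\Sigma_{c,a}\cup\{\varepsilon\}$, $\tau\in\gamma\cup\{\varepsilon\}$, $\sigma$ is defined at $q$, and the move is defined at $\kappa$. The edge advances $q$ by $\sigma$, $\kappa$ by the move and $y$ by $\tau$. Here $\varepsilon$ is defined everywhere and changes nothing.
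\item Search the graph from $(q^{init},q_{ac}^{init},y^{init})$.
\item Output: ``none'' if a vertex with $q\in Q_d$ is reached, and $S^\downarrow$ otherwise.
\end{enumerate}

\textbf{Theorem V.2:} Procedure 1 solves Problem 1, and returns a fortified supervisor if one exists, in time $O(2^n\,nm\,|Q_{ac}|\,|\Sigma|^2)$. Moreover, Problem 1 is in PSPACE.

\emph{Proof:} Paths from the initial vertex are labelled exactly by the quiet runs under $V^\downarrow$, so Theorem V.1 gives correctness. The automaton $S^\downarrow$ has at most $m2^n|\Sigma|$ transitions, each computed in time $O(n|\Sigma|)$. The graph has at most $n|Q_{ac}|m2^n$ vertices, each with at most $|M|\le(|\Sigma|+1)^2$ outgoing edges. This gives the time bound.

A vertex has a description of polynomial length, and its successors are computable in polynomial time. A path to damage can therefore be guessed in polynomial space. Finally, NPSPACE $=$ PSPACE, and PSPACE is closed under complement. \done

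Running the same search with any supervisor $S'$ in place of $S^\downarrow$ decides the resilience of $S'$ in polynomial time. For a large class of constraints, existence too can be decided without the subset construction.

\textbf{Theorem V.3:} Suppose that every move $(\sigma,\tau)\in M$ with $\sigma\in\Sigma_p$ has $\tau=\sigma$. Then Problem 1 is decidable in polynomial time.

\emph{Proof:} See Appendix B. \done

For actuator-only constraints the hypothesis reads $\Sigma_p\subseteq\Sigma_o$. It holds under the usual assumption $\Sigma_c\subseteq\Sigma_o$, and it holds in the running example of \cite{TLS}. The theorem bounds the decision time only; $S^\downarrow$ may still be large.

\section{Limits of Fortified Supervisor Synthesis}

All attack constraints in this section are actuator-only.

\subsection{Classification of alphabets}

\textbf{Theorem VI.1:} Fix an actuator-only attack constraint. If the three sets
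\[
\Sigma_o,\qquad\Sigma_{c,a}\cap\Sigma_{uo},\qquad\Sigma_p\cap\Sigma_{uo}
\]
are all nonempty, then Problem 1 is PSPACE-complete, even for non-resilient one-state supervisors $S$. Otherwise it is decidable in polynomial time.

\emph{Proof:} See Appendix C. \done

In particular, the problem of \cite{TLS} is PSPACE-complete over the three events of Example III.1, with $\Sigma_{o,a}=\{e\}$. Over that alphabet the supervisor can do nothing but count occurrences of $a$. The reduction stores the count in cycles whose lengths are multiples of distinct primes. The attacked plant reads the residues of the count through $d$ and uses them to walk through the evaluation tree of a quantified formula.

\subsection{Optimality of the exponential factor}

\textbf{Theorem VI.2:} There is a fixed actuator-only attack constraint, with seven events and $\Sigma_{c,a}=\Sigma_{o,a}$, for which the following hold.
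\begin{enumerate}
\item Under SETH, for no $\epsilon>0$ can Problem 1 be solved in time $2^{(1-\epsilon)n}(nm)^{O(1)}$, even for non-resilient $S$.
\item For each $n\ge6$ there are an $n$-state plant and a non-resilient supervisor with $O(n^2)$ states such that fortified supervisors exist, and each of them has at least
\[
\binom{n-4}{\lfloor(n-4)/2\rfloor}=\Omega(2^n/\sqrt n)
\]
states.
\end{enumerate}

\emph{Proof:} See Appendix D. \done

Part 2) needs no complexity assumption. It shows that no algorithm that outputs a fortified supervisor as an explicit automaton can improve on Procedure 1 by more than a polynomial factor in the worst case.

\subsection{Hidden commands}

We say that \emph{commands are hidden} if only those attackers are admitted in which every command is a self-loop at every state. This is the non-eavesdropping attacker automaton of \cite{LZS}; we keep the covertness of Definition III.1. Such an attacker decides whether to enable an attackable event without knowing whether the supervisor has enabled it. The attacker $\mathcal A^*$ is no longer available, and a supervisor may gain by enabling extra events that expose an attack.

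\textbf{Theorem VI.3:} If commands are hidden, then Problem 1 is undecidable. This holds even for actuator-only constraints with $\Sigma_{c,a}\subseteq\Sigma_{o,a}$ and non-resilient one-state supervisors $S$. The existence of a fortified control map is undecidable as well.

\emph{Proof:} See Appendix E. \done

The proof uses incomparable observations to compare successive configurations of a Turing machine, a device familiar from distributed synthesis \cite{PR}.

\section{Conclusions}

Against covert attackers that read the commands and can stop tampering at any moment, a fortified supervisor exists exactly when the least control equivalent supervisor is fortified. This covers sensor-actuator attacks and needs no assumption on which plant events the attacker sees. The problem is PSPACE-complete. For actuator attacks we have determined which fixed alphabets are hard, and shown that hiding the commands makes the problem undecidable. The analysis depends on the alarm being determined by the current command. It does not cover monitors that also reject unexpected uncontrollable events, for which Proposition V.1 fails.

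\appendices

\section{Proof of Lemma V.2}

Let $V$ be control equivalent. If $s\sigma\in K=L(V/G)$, then $\sigma\in V(P(s))$. Hence $V^\downarrow\le V$. Taking $V=V_S$ gives $L(V^\downarrow/G)\subseteq K$. The reverse inclusion follows from the definition of $V^\downarrow$, because $K$ is prefix-closed.

For $w\in P(K)$ put $z(w)=\xi_s(q_s^{init},w)$ and
\[
X(w)=\{\xi(q^{init},s)\mid s\in K,\ P(s)=w\}.
\]
Every $s\in K$ with $P(s)=w$ takes $S$ to $z(w)$. So some such $s$ has $s\sigma\in K$ iff $\sigma\in En_S(z(w))$ and $\xi(X(w),\sigma)\ne\varnothing$. For observable $\sigma$ this is also the condition for $w\sigma\in P(K)$, and then
\[
X(w\sigma)=UR_{z(w\sigma)}(\xi(X(w),\sigma)).
\]
By induction, $w\in P(K)$ takes $S^\downarrow$ to $(X(w),z(w))$, where the command is $V^\downarrow(w)$. A string $w\notin P(K)$ either is undefined in $S^\downarrow$ or leads to $\bot$. In both cases the command is $\Sigma_{uc}=V^\downarrow(w)$. The number of states is $m(2^n-1)+1\le m2^n$. \done

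\section{Proof of Theorem V.3}

Call $w\in\Sigma_o^*$ \emph{accepted} if $\tau\in V^\downarrow(v)$ for every prefix $v\tau$ of $w$. We claim that the accepted strings form the language
\[
R=P(K)\,(\Sigma_o\cap\Sigma_{uc})^*.
\]
Every string in $R$ is accepted, by the definition of $V^\downarrow$. Conversely, let $w$ be accepted. If it has no controllable letter, it lies in $R$. Otherwise write $w=v\tau v'$, where $\tau$ is its last controllable letter. Then $\tau\in V^\downarrow(v)$ gives $v\tau\in P(K)$, so $w\in R$.

Condition (R1) restricts only moves with $\sigma_i\in\Sigma_p$. For these the hypothesis gives $\tau_i=\sigma_i$, so (R1) follows from (R2) at index $i$. Consequently $\pi$ is a quiet damaging run under $V^\downarrow$ iff
\[
\pi\in L(AC),\qquad\ex(\pi)\in L_m(G),\qquad\rp(\pi)\in R.
\]
The language $R$ has a nondeterministic automaton with $\varepsilon$-transitions and at most $nm+1$ states. To build it, erase the unobservable labels of $G\|S$, add a state with self-loops on $\Sigma_o\cap\Sigma_{uc}$, and join every state to it by an $\varepsilon$-transition. All states are marked. The existence of $\pi$ is now a reachability question in a product with at most $n|Q_{ac}|(nm+1)$ states. Theorem V.1 completes the proof. \done

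\section{Proof of Theorem VI.1}

We first treat the polynomial cases. If $\Sigma_p\cap\Sigma_{uo}=\varnothing$, apply Theorem V.3. If $\Sigma_o=\varnothing$, then $S^\downarrow$ has one reachable state and the search in Procedure 1 takes polynomial time. If $\Sigma_{c,a}\subseteq\Sigma_o$, then every event of a quiet run belongs to the current command. The quiet runs under $V^\downarrow$ are then the strings of $K$, and it suffices to search $G\|S$.

Now choose $a\in\Sigma_o$, $e\in\Sigma_{c,a}\cap\Sigma_{uo}$ and $d\in\Sigma_p\cap\Sigma_{uo}$. No other event will occur in the plant. Membership in PSPACE is Theorem V.2. For hardness, let
\[
\Phi=\mathsf Q_kx_k\cdots\mathsf Q_1x_1\,\varphi
\]
be a quantified formula with $k\geq1$ and $\varphi$ in CNF. We construct in polynomial time an instance that has a fortified supervisor iff $\Phi$ is false.

Let $p_1<\dots<p_k$ be the first $k$ primes that are at least $5$. They are bounded by a polynomial in $k$. Put $N_0=1$ and $N_j=p_1\cdots p_j$. An integer $t\ge0$ has \emph{residues} and \emph{digits}
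\[
r_j=t\bmod p_j,\qquad t_j=\lfloor t/N_{j-1}\rfloor\bmod p_j\qquad(1\le j\le k).
\]

\emph{Step 1: digits from residues.} For $i\le j$, let $c_{ij}\in[1:p_i-1]$ be the inverse of $N_j/p_i$ modulo $p_i$. These constants are computed in advance. We show that, with read-only access to them, to the primes and to the residues, any digit can be computed in space $O(\log k)$.

Let $\theta_j=(t\bmod N_j)/N_j\in[0,1)$. Then $p_j\theta_j=t_j+\theta_{j-1}$, and so
\begin{equation}
0\le\theta_j-t_j/p_j<1/5.\label{approx}
\end{equation}
By the Chinese remainder theorem, $\sum_{i\le j}r_ic_{ij}/p_i$ differs from $\theta_j$ by an integer. Therefore
\[
Z_j=\sum_{i\le j}\frac{p_jr_ic_{ij}}{p_i}-\theta_{j-1}
\]
is an integer congruent to $t_j$ modulo $p_j$.

We have $t_1=r_1$. For $j\ge2$, replace $\theta_{j-1}$ by $t_{j-1}/p_{j-1}$ in this expression, and round each of the $j+1$ terms down to a multiple of $1/(5(k+1))$. By \eqref{approx} the total error is below $2/5$. Rounding the sum to the nearest integer gives $Z_j$, and hence $t_j$. The computation stores only the previous digit, a few indices, and a partial sum whose numerator is polynomially bounded.

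\emph{Step 2: evaluation in rounds.} Say that the value true \emph{settles} $\exists$ and the value false \emph{settles} $\forall$. The following program has a register $j$, initially $0$. In round $t=0,1,2,\dots$ it has access to the residues of $t$ and acts as follows.
\begin{enumerate}
\item[(a)] If $r_i\ne0$ for some $i\le j$, end the round.
\item[(b)] Compute the value $\beta$ of $\varphi$ when each $x_i$ is true iff $t_i\neq0$.
\item[(c)] Set $j$ to the largest number in $[0:k]$ such that, for each $i\in[1:j]$, either $\beta$ settles $\mathsf Q_i$ or $t_i=p_i-1$.
\item[(d)] If $j=k$, stop with output $\beta$. Otherwise end the round.
\end{enumerate}
We claim that it stops and outputs the value of $\Phi$.

Consider the ordered tree of height $k$ in which each node of height $i\geq1$ has $p_i$ children. Number its leaves $0,\dots,N_k-1$ from left to right. Leaf $t$ lies below child number $t_i$ of its ancestor of height $i$, counting children from $0$. Give the leaves the values in (b). Give a node of height $i$ the disjunction of its children if $\mathsf Q_i=\exists$, and their conjunction otherwise. The root has the value of $\Phi$, since this tree only repeats the branches in which a variable is true.

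We maintain the following invariant. Whenever (b) is executed in round $t$, we have $t<N_k$, and for each $i$ none of the first $t_i$ children of the height-$i$ ancestor of $t$ has a value that settles $\mathsf Q_i$. This is true for $t=0$.

Assume it for $t$, and let $j$ be the result of (c). By induction on $i\le j$, the height-$i$ ancestor has value $\beta$. Indeed, its child above $t$ has value $\beta$. If $\beta$ settles $\mathsf Q_i$, this suffices. If not, that child is the last one, and by the invariant all earlier children also have the non-settling value $\beta$.

So the output is correct if $j=k$. If $j<k$, then $\beta$ does not settle $\mathsf Q_{j+1}$ and $t_{j+1}<p_{j+1}-1$. By (a), instruction (b) is next executed at the least multiple $t'>t$ of $N_j$. The first $j$ digits of $t'$ are zero, digit $j+1$ is $t_{j+1}+1$, and the others are unchanged. The invariant therefore holds at $t'$. Since the rounds that execute (b) increase and stay below $N_k$, the claim follows.

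\emph{Step 3: a small transition table.} By Step 1 the program needs $O(\log|\Phi|)$ bits of memory, when digits are recomputed on demand. So it has polynomially many configurations, and each round takes at most $T$ steps for a polynomially bounded $T$. Add a step counter so that every round takes exactly $T$ steps. Let every step request one residue, which it may ignore. After stopping, let the program stay in a configuration $u_{acc}$ or $u_{rej}$, according to its output.

We obtain in polynomial time a set $U$ of configurations, an initial configuration $u_0$, and tables
\[
\ask:U\to[1:k],\qquad\nxt:U\times[0:p_k-1]\to U,
\]
such that the sequence
\begin{equation}
u_{l+1}=\nxt\bigl(u_l,\ \lfloor l/T\rfloor\bmod p_{\ask(u_l)}\bigr)\label{seq}
\end{equation}
visits $u_{acc}$ iff $\Phi$ is true.

\emph{Step 4: the instance.} Let $\lambda_1,\dots,\lambda_{D-1}$ list the pairs $(i,r)$ with $i\in[1:k]$ and $0\le r<p_i$. Let $\lambda_0$ be a dummy symbol. The plant has three parts.

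\emph{Entry.} The states are $s_0,\dots,s_k$, and $s_1$ is initial. The transitions are
\begin{gather*}
s_i\xrightarrow{d}s_{i+1}\ \ (1\le i<k),\qquad s_i\xrightarrow{a}[i,0]\ \ (1\le i\le k),\\
s_1\xrightarrow{e}s_0\xrightarrow{a}\langle u_0,0,0\rangle.
\end{gather*}

\emph{Clocks.} For each $i\in[1:k]$ there are states $[i,v]$ with $0\le v<DTp_i$. The event $a$ increments $v$ modulo $DTp_i$. There is a $d$-self-loop at $[i,v]$ iff $\lambda_{v\bmod D}=(i,\lfloor v/(DT)\rfloor)$.

\emph{Evaluator.} The states are $\dagger$ and $\langle u,g,b\rangle$, with $u\in U$, $0\le g<D$ and $b\in\{0,1\}$. The transitions are
\begin{align*}
\langle u,g,b\rangle&\xrightarrow{a}\langle u,g+1,b\rangle&&\text{if }g<D-1,\\
\langle u,D-1,1\rangle&\xrightarrow{a}\langle u,0,0\rangle,\\
\langle u,g,0\rangle&\xrightarrow{d}\langle\nxt(u,r),g,1\rangle&&\text{if }\lambda_g=(\ask(u),r),\\
\langle u,0,0\rangle&\xrightarrow{d}\dagger.
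\end{align*}

The damage states are $\dagger$ and the states $\langle u_{acc},g,b\rangle$. The plant is deterministic and has polynomial size. Let $S$ have one state and disable only $e$. Then $ead$ is a quiet damaging run under $S$, so $S$ is not resilient.

\emph{Step 5: correctness.} The language $K$ consists of the plant strings without $e$. After the observation $a^{v+1}$, these strings reach exactly the states $[i,v\bmod DTp_i]$, $i\in[1:k]$. Hence $V^\downarrow$ always enables $a$, and $d\in V^\downarrow(a^{v+1})$ iff
\begin{equation}
\lambda_{v\bmod D}=\bigl(i,\ \lfloor v/(DT)\rfloor\bmod p_i\bigr)\ \text{ for some }i.\label{slot}
\end{equation}
Every run under $V^\downarrow$ is quiet. A damaging run must begin with $ea$. In the evaluator, after the observation $a^{v+1}$, the middle component of the state is $v\bmod D$. Condition \eqref{slot} fails when this is $0$, so $\dagger$ is never reached.

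Call the period $lD\le v<(l+1)D$ \emph{pass} $l$. During it, $\lfloor v/(DT)\rfloor=\lfloor l/T\rfloor$. Suppose that the pass starts at $\langle u_l,0,0\rangle$. By \eqref{slot}, exactly one $d$-transition is available during the pass. It is the one at the position $g$ with
\[
\lambda_g=\bigl(\ask(u_l),\ \lfloor l/T\rfloor\bmod p_{\ask(u_l)}\bigr).
\]
By \eqref{seq} it changes the configuration to $u_{l+1}$. The pass can be completed iff this transition is taken, and the next pass then starts at $\langle u_{l+1},0,0\rangle$.

So the configurations reachable in the evaluator are exactly those of \eqref{seq}. A quiet damaging run under $V^\downarrow$ exists iff $\Phi$ is true. By Theorem V.1, a fortified supervisor exists iff $\Phi$ is false. \done

\section{Proof of Theorem VI.2}

Let $\Sigma=\Sigma_c=\{a,b,c,f,u,d,e\}$, $\Sigma_o=\{a,b,c,f\}$ and $\Sigma_{c,a}=\Sigma_{o,a}=\{e\}$. Both parts use the same family of plants.

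For $h\ge2$, the plant $G_h$ has $n=h+4$ states: the \emph{cells} $0,\dots,h-1$, the initial state $\iota$, two states $\rho,\rho'$, and the damage state $\dagger$. Its transitions are as follows.
\begin{itemize}
\item $\iota\xrightarrow{u}0\xrightarrow{u}1\xrightarrow{u}\cdots\xrightarrow{u}h-1$, and $\iota\xrightarrow{e}\rho$.
\item Each of $a,c,f$ takes cell $i$ to cell $(i-1)\bmod h$. So does $b$, except that it is undefined at cell $0$.
\item There is a $d$-self-loop at cell $0$.
\item The state $\rho$ has self-loops on $a$ and $b$. Also $\rho\xrightarrow{d}\rho'\xrightarrow{c}\rho$ and $\rho\xrightarrow{f}\dagger$.
\end{itemize}

Number the positions of a string of length $h$ from $0$. For a set $A$ of cells, let $\keep(A)\in\{a,b\}^h$ have $a$ exactly at the positions in $A$. Let $\test(A)\in\{a,c\}^h$ have $c$ exactly at those positions. A \emph{script} is a string
\[
\keep(A)\,\test(B_1)\cdots\test(B_l)\,f,\qquad A\ne\varnothing.
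\]
It \emph{succeeds} if $B_1\cup\dots\cup B_l\subseteq A$.

Let $W$ be a finite nonempty set of scripts. Take an automaton that marks $W$ and in which every state lies on a path from the initial state to a marker state. It is acyclic. Obtain the supervisor $S_W$ by adding a $d$-self-loop at every state and a $u$-self-loop at the initial state.

Before the first observation, strings of $K$ reach every cell. A path that starts reading a script at cell $i$ is at cell $0$ when it meets position $i$ of $\keep(A)$. It survives iff $i\in A$. So the cells reached after the observation $\keep(A)$ are exactly those in $A$. Subsequent letters only rotate this set. It follows that $P(K)=\overline W$. It also follows that, for every prefix $\keep(A)v$ of a script in $W$,
\begin{equation}
d\in V^\downarrow(\keep(A)v)\iff(|v|\bmod h)\in A.\label{read}
\end{equation}

For $w\in W$, let $\hat w$ consist of $e$ followed by $w$, with every $c$ replaced by $dc$. This string leads to $\dagger$. A control equivalent map $V$ accepts every report along $w$. Hence
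\begin{equation}
\begin{gathered}
\hat w\text{ is a quiet run under }V\iff\\
d\in V(v)\text{ for every prefix }vc\text{ of }w.
\end{gathered}\label{hat}
\end{equation}
In particular, $S_W$ is not resilient.

Conversely, consider a quiet damaging run under $V^\downarrow$. It lies in $e\{a,b,dc\}^*f$. All observable events are controllable, so its observation lies in $P(K)=\overline W$. This observation ends in $f$, and so it is a script $w\in W$. The run is then $\hat w$. By \eqref{read}, \eqref{hat} and Theorem V.1,
\begin{equation}
\begin{gathered}
\text{a fortified supervisor for }S_W\text{ exists}\iff\\
\text{no script in }W\text{ succeeds.}
\end{gathered}\label{crit}
\end{equation}

\emph{Part 1).} Suppose that an algorithm with the stated running time exists, where we may take $\epsilon<1$. Choose constants $g\geq1$ and $\ell\geq2$ with
\[
\binom{\ell}{\lfloor\ell/2\rfloor}\ge2^g,\qquad(1-\epsilon)\ell\le(1-\epsilon/2)g.
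\]
This is possible because the binomial coefficient is at least $2^\ell/(\ell+1)$.

Let $\varphi$ be a CNF formula with $N\geq1$ variables and no empty clause. Split the variables into $k=\lceil N/g\rceil$ groups of size at most $g$. Put $h=k\ell$, and split the cells into $k$ consecutive blocks of size $\ell$. Encode the assignments $\alpha$ to group $j$ by distinct subsets $A_j(\alpha)$ of block $j$, each of size $\lfloor\ell/2\rfloor$.

Let $W$ contain all scripts of the following form. The set $A$ is $\bigcup_jA_j(\alpha_j)$, for any choice of assignments $\alpha_1,\dots,\alpha_k$. There is one test for each clause, in order. Its set is any $A_j(\beta)$ such that the assignment $\beta$ to group $j$ makes a literal of that clause true.

The language $W$ is a concatenation of polynomially many nonempty sets of strings. Each set has at most $k2^g$ members, all of the same length. Concatenating their prefix trees, with the leaves of each tree merged, gives $S_W$ in polynomial time.

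The sets $A_j(\cdot)$ have equal size, so $A_j(\beta)\subseteq A$ iff $\beta=\alpha_j$. Thus some script succeeds iff $\varphi$ is satisfiable. Since $n=k\ell+4$, the assumed algorithm and \eqref{crit} decide satisfiability in time $2^{(1-\epsilon/2)N}|\varphi|^{O(1)}$. This contradicts SETH.

\emph{Part 2).} Let $h=n-4$. Let $W$ consist of the scripts $\keep(A)\test(B)f$ with $|A|=\lfloor h/2\rfloor$ and $|B|=|A|+1$. An automaton for $W$ only has to track the position and count letters, so $S_W$ has $O(h^2)$ states. No script succeeds, so a fortified supervisor exists by \eqref{crit}.

Let $S'$ be any fortified supervisor. Every string $\keep(A)$ with $|A|=\lfloor h/2\rfloor$ lies in $P(K)$, so it is defined in $S'$. Suppose that two of them, for $A\ne A'$, lead to the same state. Choose $B\subseteq A\cup A'$ with $|B|=|A|+1$.

For each prefix $vc$ of $\test(B)$ we have $|v|\in A\cup A'$. By \eqref{read} and Lemma V.2, the event $d$ belongs to $V_{S'}(\keep(A)v)$ or to $V_{S'}(\keep(A')v)$. These two commands are equal. By \eqref{hat}, the script $\keep(A)\test(B)f$ then yields a quiet damaging run under $S'$, contradicting Proposition V.1. So $S'$ has at least $\binom h{\lfloor h/2\rfloor}$ states. \done

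\section{Proof of Theorem VI.3}

Consider deterministic one-tape Turing machines started on a blank tape. By the usual diagonal argument, no total algorithm answers yes on all machines that halt and accept and no on all machines that halt and reject. We construct from each machine an instance that has a fortified supervisor in the first case, and no fortified control map in the second. Both assertions of the theorem follow.

Encode configurations in the standard way as strings over an alphabet $\Delta$, with the control state written at the head position. Let $w_0$ be the initial configuration. Define a partial function $F$ on $\Delta^*$ as follows. It maps a non-halting configuration to its successor and an accepting configuration to itself. It is undefined elsewhere.

Let $\bar\Delta$ be a disjoint copy of $\Delta$, and write $\bar w$ for the copy of $w$. The function $F$ makes only a local change, so a finite transducer computes it. Interleaving the input and output of the transducer gives an effectively constructible regular language $T_1\subseteq(\Delta\cup\bar\Delta)^*$ with
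\[
\{(P_{\bar\Delta}(t),P_\Delta(t))\mid t\in T_1\}=\{(\bar w,F(w))\mid F(w)\text{ defined}\}.
\]
Let $T_0=\{\bar\delta\delta\mid\delta\in\Delta\}^*$, which describes the identity in the same way.

Take $\Sigma=\Delta\cup\bar\Delta\cup\{\mathsf l,\mathsf r,d,e,x\}$, with
\begin{align*}
\Sigma_o&=\Delta\cup\{\mathsf l,\mathsf r,x\},&\Sigma_c&=\{d,e,x\},\\
\Sigma_{o,a}&=\bar\Delta\cup\{e,x\},&\Sigma_{c,a}&=\{e,x\}.
\end{align*}
Let $G$ be an automaton with $L_m(G)=eT_0d\,\mathsf lx$ and
\[
L(G)=\overline{\Delta^*\mathsf lx\ \cup\ \{w_0d\}\ \cup\ eT_0d\,\mathsf lx\ \cup\ eT_1d\,\mathsf rx}.
\]
Let $S$ have one state and disable only $e$. The attacker that permits everything is covert against $S$ and permits a damaging run, so $S$ is not resilient. We have $K=\overline{\Delta^*\mathsf lx\cup\{w_0d\}}$. Hence a map $V$ is control equivalent iff
\begin{equation}
e\notin V(\varepsilon),\quad d\in V(w_0),\quad(\forall w\in\Delta^*)\ x\in V(w\mathsf l).\label{ce}
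\end{equation}

\emph{The machine accepts.} The set $I=\{w_0,F(w_0),F^2(w_0),\dots\}$ is finite and $F$ maps it into itself. Let $V$ enable $d$ exactly after the strings in $I$, enable $x$ exactly after the strings in $\Delta^*\mathsf l$, and never enable $e$. A finite supervisor realizes $V$, and \eqref{ce} holds.

Suppose that an attacker permits a damaging run $et\,d\,\mathsf lx$, and put $w=P_\Delta(t)$. The event $d$ is protected, so $w\in I$. Choose $t'\in T_1$ with $P_{\bar\Delta}(t')=\bar w$. Since $F(w)\in I$, the string $et'd\,\mathsf rx$ is a run under $V$. The only attackable events in either run are the first and the last. Just before the last one, the attacker has observed $e\bar w$ in both runs, and commands do not change its state. So it permits the second run too. That run is not quiet, because $x\notin V(F(w)\mathsf r)$. Hence the attacker is not covert, and $V$ is fortified.

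\emph{The machine rejects.} Let $V$ be any control equivalent map, and put $I=\{w\in\Delta^*\mid d\in V(w)\}$. By \eqref{ce}, $w_0\in I$. Iterating $F$ from $w_0$ reaches a string on which $F$ is undefined. So there is $w\in I$ such that $F(w)$ is undefined or lies outside $I$.

Consider the finite attacker that ignores commands, always permits $e$, and permits $x$ exactly when its observation is $e\bar w$. It permits the damaging run $et\,d\,\mathsf lx$, where $t\in T_0$ and $P_\Delta(t)=w$.

Only $x$ can raise an alarm, and by \eqref{ce} it does not do so after $\mathsf l$. A permitted run ending in $\mathsf rx$ would have the form $et'd\,\mathsf rx$ with $t'\in T_1$ and $P_{\bar\Delta}(t')=\bar w$. Then $F(w)$ would be defined, and the occurrence of $d$ would force $F(w)\in I$. This contradicts the choice of $w$. So the attacker is covert, and $V$ is not resilient. \done

\end{document}
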